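\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hw}{\widehat\omega}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\ta}{\widetilde\alpha}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}

\title{Average-Reward SARSA with State Aggregation:\\ Optimal Performance without Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SARSA with function approximation need not converge, even when the features merely aggregate states. We ask how much reward it collects while its weights oscillate. Let $\Delta$ be the largest variation of the optimal action value within a cell of the aggregation. For $\epsilon$-greedy average-reward implicit SARSA, on any finite communicating MDP and with any aggregation, we prove that the long-run loss per step relative to the best $\epsilon$-soft policy is almost surely at most $\Delta$, provided that the average reward is learned on a slower time scale than the weights. No horizon or coverage factor appears, and no algorithm can improve the constant one. The separation of time scales cannot be dropped: for every fixed step-size ratio, three cells suffice for a loss that stays bounded away from zero as $\Delta\to0$. With a projection step, the guarantee holds in finite time, without random exploration and with no dependence on the number of states. This lowers the loss $4\Delta$ of Dong, Van Roy and Zhou to their lower bound $\Delta$.
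\end{abstract}

\section{Introduction}
Temporal difference (TD) learning is usually analyzed for a fixed policy, although its main use is to improve one. Kim, Cho and Laber \cite{KCL} introduced an implicit form of average-reward TD learning \cite{TVR99} and proved error bounds for policy evaluation when its two step-sizes have a fixed, sufficiently large ratio. They also ran it inside $\epsilon$-greedy SARSA \cite{RN}. They left open both the analysis of that control algorithm and the use of two time scales.

An analysis of control cannot proceed by proving convergence. Gordon \cite{G96} showed that the weights of $\epsilon$-greedy SARSA can chatter between policies forever, and his features are a state aggregation. We therefore study the reward that the algorithm earns. For one-step updates with state aggregation, the two open questions turn out to be linked. If the average-reward estimate moves slowly, SARSA attains the best guarantee that the aggregation allows, whether or not its weights converge. If the step-size ratio is fixed, oscillation can amplify the approximation error by an arbitrarily large factor.

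\subsection{Related Literature}
\paragraph{SARSA with Function Approximation.}
Discounted tabular SARSA converges under suitable exploration \cite{SJLS}. With linear features, the standard convergence results require a policy that is Lipschitz in the weights with a small constant \cite{MMR,ZXL}, which excludes $\epsilon$-greedy policies. Without smallness, one has convergence to a bounded region \cite{G00,ZTL}, with no control of the reward earned there. For general features, $\epsilon$-greedy methods can settle on poor policies \cite{GT}. Implicit TD updates originate in \cite{TTMA,KTL}, and \cite{KL} treats discounted implicit SARSA under Lipschitz policies. The average-reward control results \cite{ABB,WNS} and the recent regret bound for classical Q-learning \cite{SCMBB} are tabular.

\paragraph{Performance under State Aggregation.}
Approximate value iteration can lose $\Delta$ times the planning horizon in every period \cite{TVR96,VR}. Van Roy \cite{VR} showed that the horizon factor disappears at on-policy TD fixed points, and Russo \cite{Russo} showed the same for stationary points of policy gradient. Neither result concerns a TD method that fails to converge. The closest work is by Dong, Van Roy and Zhou \cite{DVZ}. Their optimistic Q-learning agent has asymptotic loss at most four times a discounted version of $\Delta$, against a lower bound of one times that quantity. They observe that TD fixed points suggest the constant one, but that no tractable algorithm is known to find such a point. We obtain that constant without finding a fixed point.

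\subsection{Contributions}
\begin{itemize}
\item Unprojected two-time-scale SARSA loses at most $\Delta$ per step, almost surely, for all initial weights and all initial step-sizes. The remainder can be made $O(T^{-1/4}\sqrt{\log T})$ (Theorem \ref{thm:main}).
\item For every fixed step-size ratio and every exploration rate in $(0,1)$, no bound that vanishes with $\Delta$ holds uniformly over MDPs (Theorem \ref{thm:counter}).
\item Projected SARSA satisfies a finite-time bound with leading term $\Delta$ on arbitrary countable state spaces, even when it acts greedily (Theorem \ref{thm:proj} and Corollary \ref{cor:any}).
\end{itemize}

\section{Policy Learning in the Average-Reward Setting}
\paragraph{Problem Formulation.}
An MDP has a countable state space $\mathcal S$ and a finite action space $\mathcal A$. Given the past, the reward $R_t\in[0,1]$ and the next state $S_{t+1}$ have a joint law that depends only on the pair $X_t=(S_t,A_t)$. The mean reward is $r(x)$ and the transition kernel is $p(\cdot\mid x)$. For an exploration rate $\epsilon\in[0,1)$ and a bounded function $f$ of pairs, put
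\[
\cM f(s)=(1-\epsilon)\max_a f(s,a)+\frac{\epsilon}{|\mathcal A|}\sum_a f(s,a),
\qquad
\cT f(x)=r(x)+\sum_{s'}p(s'\mid x)\,\cM f(s').
\]
Write $\spn(f)=\sup f-\inf f$. If a constant $\omega^*$ and a bounded function $q$ satisfy
\begin{equation}\label{eq:opt}
\omega^*+q=\cT q,
\end{equation}
then $\omega^*$ is the best average reward among $\epsilon$-soft policies, those that give each action probability at least $\epsilon/|\mathcal A|$. These policies see the full state. For $\epsilon=0$ they are unrestricted. A solution exists in every finite communicating MDP, that is, whenever each state can be reached from each other state under some policy. This follows from \cite[Chapters 8--9]{Put}, applied to the MDP in which the chosen action is replaced by a uniform one with probability $\epsilon$.

\paragraph{State Aggregation.}
An aggregation is a map $\kappa$ from $\mathcal S\times\mathcal A$ onto $\{1,\dots,d\}$. Its level sets are called cells, and the feature vector $\phi(x)$ is the $\kappa(x)$-th unit vector. Thus $Q_\theta(x)=\phi(x)^\top\theta=\theta(\kappa(x))$. The sequence of cells need not be Markov. Taking states to be histories covers agents that keep a finite summary of a partially observed environment. The approximation error is
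\[
\Delta=\sup\{q(x)-q(x'):\kappa(x)=\kappa(x')\}.
\]
Our guarantees hold for a benchmark that is at least as demanding as $\omega^*-\Delta$. It is an average-reward form of the pessimistic value of an aggregated model \cite{GLD}.

\begin{definition}[Certificate]
A pair $(\omega^\circ,\theta^\circ)\in\mathbb R\times\mathbb R^d$ is a certificate if $\omega^\circ+Q_{\theta^\circ}\le\cT Q_{\theta^\circ}$ pointwise. Its span is $H=\spn(\theta^\circ)$.
\end{definition}

We shift $\theta^\circ$ so that it lies in $[0,H]^d$. Evaluating the inequality on a cell where $\theta^\circ$ is largest shows that $\omega^\circ\le1$. The algorithm is not given a certificate.

\begin{lemma}\label{lem:cert}
If \eqref{eq:opt} holds, there is a certificate with $\omega^\circ=\omega^*-\Delta$ and $H\le\spn(q)$.
\end{lemma}
\begin{proof}
Let $\theta^\circ(i)$ be the supremum of $q$ on cell $i$. Then $q\le Q_{\theta^\circ}\le q+\Delta$, so
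$\cT Q_{\theta^\circ}\ge\cT q=\omega^*+q\ge\omega^*-\Delta+Q_{\theta^\circ}$.
\end{proof}

\paragraph{The Unavoidable Loss.}
As noted in \cite{DVZ}, a loss of $\Delta$ cannot be avoided in general. For a simple example, take $\mathcal S=\mathcal A=\{1,\dots,d\}$ with independent uniform states, $r(s,a)=\Delta\mathbf 1\{a=s\}$ and $\kappa(s,a)=a$. Then $q=r$, and any agent that sees only features and past rewards earns $\Delta/d$ per step. Its loss $(1-\epsilon)(1-1/d)\Delta$ tends to $\Delta$ as $\epsilon\to0$ and $d\to\infty$.

\section{Average-Reward Implicit SARSA}
Write $I_t=\kappa(X_t)$ and $\phi_t=\phi(X_t)$. With trace parameter zero, the implicit recursion of \cite{KCL} is
\[
\hw_{t+1}=\hw_t+\alpha_t(R_t-\hw_{t+1}),\qquad
\hth_{t+1}=\hth_t+\beta_t\bigl(R_t-\hw_t+\phi_{t+1}^\top\hth_t-\phi_t^\top\hth_{t+1}\bigr)\phi_t .
\]
Solving it gives Algorithm \ref{alg}, with effective step-sizes $\ta_t=\alpha_t/(1+\alpha_t)$ and $\tb_t=\beta_t/(1+\beta_t)$. Both lie in $(0,1)$, so every update is a convex combination and $\hw_t$ stays in $[0,1]$.

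\begin{algorithm}[h]
\caption{Average-reward implicit SARSA (with optional projection)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, step-sizes $\alpha_t,\beta_t$, initial $\hw_0\in[0,1]$, $\hth_0$ and $X_0$, optional radius $D$
\FOR{$t=0,1,2,\dots$}
\STATE Observe $R_t$ and $S_{t+1}$.
\STATE With probability $\epsilon$ draw $A_{t+1}$ uniformly from $\mathcal A$. Otherwise draw it uniformly from the maximizers of $Q_{\hth_t}(S_{t+1},\cdot)$.
\STATE $\delta_t=R_t-\hw_t+\hth_t(I_{t+1})-\hth_t(I_t)$
\STATE $\hw_{t+1}=\hw_t+\ta_t(R_t-\hw_t)$ and $\hth_{t+1}=\hth_t+\tb_t\delta_t\phi_t$
\STATE Projected version only: replace each $\hth_{t+1}(i)$ by $\min\{\hth_{t+1}(i),\,D+\min_j\hth_{t+1}(j)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The optional projection is the span truncation of \cite{FPLO}. It takes the place of the Euclidean projection in \cite{KCL} and is used only in Theorem \ref{thm:proj} and its corollary.

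\section{Theoretical Analysis}
Proofs are in Appendix \ref{app:main}. Let $\overline R_T=T^{-1}\sum_{t<T}R_t$ be the average reward actually collected. We first consider the schedules
\begin{equation}\label{eq:steps}
\beta_t=\frac{\bar\beta}{(t+t_0)^{s_\beta}},\qquad
\alpha_t=\frac{\bar\alpha}{(t+t_0)^{s_\alpha}},\qquad
0<s_\beta\le s_\alpha<1,
\end{equation}
where $\bar\alpha,\bar\beta>0$ and $t_0\ge1$ are arbitrary.

\begin{assumption}\label{ass}
The MDP is finite and communicating, and $\epsilon>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $(\omega^\circ,\theta^\circ)$ be a certificate. Run Algorithm \ref{alg} without projection, with step-sizes \eqref{eq:steps} and any initial condition. Almost surely, for all sufficiently large $T$,
\begin{equation}\label{eq:main}
\min\{\hw_T,\overline R_T\}\ \ge\ \omega^\circ-C\left(\sqrt{\beta_T\log T}+\frac{\alpha_T}{\beta_T}+\frac1{T\alpha_T}\right).
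\end{equation}
The constant $C$ depends only on the MDP, $\kappa$, $\epsilon$, $H$, $s_\alpha$ and $s_\beta$. In particular, if $s_\alpha>s_\beta$, then
\[
\liminf_{T\to\infty}\overline R_T\ \ge\ \omega^*-\Delta\qquad\text{almost surely.}
\]
\end{theorem}

The choice $s_\beta=1/2$, $s_\alpha=3/4$ gives the remainder $O(T^{-1/4}\sqrt{\log T})$.

The proof combines two facts, both valid up to noise. First, $\min_i\{\hth_t(i)-\theta^\circ(i)\}$ cannot fall while $\hw_t<\omega^\circ$. This is the monotonicity that underlies optimistic Q-learning \cite{JABJ}. Second, TD errors telescope along the trajectory, so $\hw_t$ changes by about $\alpha_t/\beta_t$ times the change in the sum of the weights. A similar identity drives the analysis of Differential Q-learning \cite{WNS}. Once $\hw_t$ is below $\omega^\circ$, the sum can fall only by the total amount that the weights have above their floor. Hence $\hw_t$ undershoots by $O(\alpha_t/\beta_t)$.

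The next theorem shows that this undershoot occurs, and can recur forever.

\begin{theorem}\label{thm:counter}
Let $c_\alpha>0$, $\epsilon\in(0,1)$ and $\Delta_0>0$. There exist a finite communicating MDP, an aggregation with $d=3$, $\spn(q)\le1/2$ and $\Delta\le\Delta_0$, and an initial condition with $\hth_0\in[-1/2,1/2]^3$, with the following property. For any $\bar\beta>0$ and $s_\beta\in(0,1)$, unprojected Algorithm \ref{alg} with $\beta_t$ as in \eqref{eq:steps} and $\alpha_t=c_\alpha\beta_t$ satisfies
\[
\mathbb P\left\{\limsup_{T\to\infty}\overline R_T\le\omega^*-\frac{(1-\epsilon)\,c_\alpha}{2400\,(1+c_\alpha)}\right\}\longrightarrow1\qquad\text{as }t_0\to\infty .
\]
\end{theorem}

\begin{remark}
On this same MDP, any schedule \eqref{eq:steps} with $s_\alpha>s_\beta$ loses at most $\Delta_0$. Thus the large fixed ratio under which \cite{KCL} analyzes evaluation does not protect control. Theorems \ref{thm:main} and \ref{thm:counter} also hold, with the same proofs, for the standard updates $\ta_t=\alpha_t$, $\tb_t=\beta_t$, provided that these step-sizes are at most one.
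\end{remark}

\paragraph{Non-asymptotic Analysis with Projection.}
The constant $C$ in \eqref{eq:main} reflects how slowly random exploration may reach all cells. Projection removes this dependence, along with Assumption \ref{ass}.

\begin{theorem}\label{thm:proj}
Let $\mathcal S$ be countable, $\epsilon\in[0,1)$, and $(\omega^\circ,\theta^\circ)$ a certificate. Run projected Algorithm \ref{alg} with $D\ge H+2$, $\hw_0=1$, $\hth_0=0$, $\beta_t=\beta>0$ and $\alpha_t=1/(t+K)$, where $K\ge1$. For every $T\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$, for all $1\le t\le T$,
\[
\overline R_t\ \ge\ \omega^\circ-2(1+H)\sqrt{\beta\log(2dT/\eta)}-\frac{3dD(1+\beta)}{\beta K}-\frac Kt .
\]
\end{theorem}

With $\beta=T^{-1/2}$ and $K=T^{3/4}$, the remainder at time $T$ is again $O(T^{-1/4}\sqrt{\log T})$. Restarts remove the need to know $T$ or $H$.

\begin{corollary}\label{cor:any}
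Restart the algorithm of Theorem \ref{thm:proj} on successive epochs of length $N=1,2,4,\dots$, using $\beta=N^{-2/5}$, $D=N^{1/5}$ and $K=\sqrt d\,N^{4/5}$. For every certificate and $\eta\in(0,1)$, with probability at least $1-\eta$, for all $T\ge1$,
\[
\overline R_T\ \ge\ \omega^\circ-C_0\left\{\sqrt d+(1+H)\sqrt{\log(2dT/\eta)}\right\}T^{-1/5},
\]
where $C_0$ is absolute. Under \eqref{eq:opt}, it follows that $\liminf_T\overline R_T\ge\omega^*-\Delta$ almost surely.
\end{corollary}

\begin{remark}
Take $\epsilon=0$. The anytime agent of \cite{DVZ} also has a remainder of order $T^{-1/5}$. Its asymptotic loss is bounded by $4\overline\Delta$, where $\overline\Delta$ is the supremum of the within-cell variation $\Delta_\gamma$ of the optimal discounted action values $Q_\gamma$ over discount factors $\gamma$ near one. In a finite communicating MDP, $Q_\gamma-\omega^*/(1-\gamma)$ converges to a solution of \eqref{eq:opt}, and for that solution $\Delta\le\overline\Delta$.

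The setting of \cite{DVZ} does not assume \eqref{eq:opt}. Without it, the proof of Lemma \ref{lem:cert} applied to $Q_\gamma$ still gives a certificate for every $\gamma$, with $\omega^\circ=(1-\gamma)\inf_s\max_aQ_\gamma(s,a)-\Delta_\gamma$. We claim optimality only for the coefficient of $\Delta$. When $T$ is known, exploration bonuses give a smaller remainder, of order $T^{-1/3}$ \cite{DVZ}.
\end{remark}

\section{Conclusion}
With state aggregation, average-reward SARSA attains the optimal approximation loss without having to converge. It suffices that the average-reward estimate move more slowly than the weights, and no fixed step-size ratio gives the same protection. Our arguments use indicator features and one-step updates. They do not cover eligibility traces or the random Fourier features in the experiments of \cite{KCL}.

\appendix
\section{List of notations}
\begin{itemize}
\item $\mathcal F_t$: the history through $X_t$. Both $\hth_t$ and $\hw_t$ are $\mathcal F_t$-measurable.
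\item $e_t=\omega^\circ-\hw_t$: the shortfall of the average-reward estimate.
\item $W_t$ and $\sigma$: the filtered noise and its bound, defined in Lemma \ref{lem:floor}.
\item $u_t=\hth_t-\theta^\circ-W_t$ and $m_t=\min_iu_t(i)$: the denoised error and its floor.
\item A \emph{tour} is an interval of times during which $I_t$ takes all $d$ values.
\end{itemize}

\section{Theoretical results}\label{app:main}
Since $\hw_t\in[0,1]$ and $1/\ta_t$ is nondecreasing, summation by parts gives
\begin{equation}\label{eq:abel}
\Bigl|\sum_{t<T}(R_t-\hw_t)\Bigr|=\Bigl|\sum_{t<T}\frac{\hw_{t+1}-\hw_t}{\ta_t}\Bigr|\le\frac1{\ta_{T-1}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Constants in this proof depend only on the quantities listed in the theorem. Let $T$ be large and $T_0=\lfloor T/2\rfloor$. On $[T_0,T]$ we have $\tb_t\in[\beta_T/2,3\beta_T]$ and $\ta_t\in[\alpha_T/2,3\alpha_T]$. The ratio $c_t=\ta_t/\tb_t$ is monotone there and lies within a factor $6$ of $\alpha_T/\beta_T$.

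Apply Lemma \ref{lem:floor} on $[T_0,T]$ with $\eta=T^{-2}$. By the Borel--Cantelli lemma, almost surely its conclusions hold for all large $T$, with $\sigma=O(\sqrt{\beta_T\log T})$ and $\sigma\le1$. We may also assume the conclusions of Lemmas \ref{lem:tours} and \ref{lem:span} from time $T_0$ on. Then $\delta_t$ and
\[
E_t=\sum_i\hth_t(i)-d\,m_t,\qquad J_t=\hth_t(I_t)-\min_i\hth_t(i)
\]
are all $O(1)$ on $[T_0,T]$. The update rule gives
\[
\tb_t\delta_t=d(m_{t+1}-m_t)+E_{t+1}-E_t,\qquad
\hth_t(I_{t+1})-\hth_t(I_t)=J_{t+1}-J_t+O(\beta_T).
\]
Consequently,
\[
\hw_{t+1}-\hw_t=c_t\bigl\{d(m_{t+1}-m_t)+E_{t+1}-E_t\bigr\}-\ta_t(J_{t+1}-J_t)+O(\alpha_T\beta_T).
\]
Sum from any $t_1\in[T_0,T]$, treating the $E$ and $J$ terms by parts. For a constant $C_1$,
\begin{equation}\label{eq:sum}
\hw_T-\hw_{t_1}\ge d\sum_{t=t_1}^{T-1}c_t(m_{t+1}-m_t)-C_1\frac{\alpha_T}{\beta_T}-C_1\alpha_T\beta_T(T-t_1).
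\end{equation}

With $\rho$ from Lemma \ref{lem:tours}, set
\[
\gamma=\frac{12}{\rho}\Bigl(C_1\beta_T+\frac{2}{T\alpha_T}\Bigr).
\]
Let $t_1$ be the smallest time in $[T_0,T]$ such that $e_t\ge\sigma+\gamma$ for all $t\in[t_1,T)$. By Lemma \ref{lem:floor}, $m_t$ is nondecreasing on $[t_1,T]$, and each update there gives $u_{t+1}(I_t)\ge m_t+\beta_T\gamma/2$. Every cell is updated during a tour, so each tour raises the floor by at least $\beta_T\gamma/2$. The interval $[t_1,T)$ contains at least $\rho(T-t_1-\log^2T)$ disjoint tours. The first term on the right of \eqref{eq:sum} is therefore at least $(\rho/12)\alpha_T\gamma(T-t_1-\log^2T)$. Since $\gamma\log^2T\le1/\beta_T$ for large $T$,
\[
\hw_T-\hw_{t_1}\ge\frac{2(T-t_1)}{T}-O(\alpha_T/\beta_T).
\]
If $t_1=T_0$, this gives $\hw_T\ge1-O(\alpha_T/\beta_T)$, and we recall that $\omega^\circ\le1$. Otherwise $e_{t_1-1}<\sigma+\gamma$, so $e_{t_1}\le\sigma+\gamma+3\alpha_T$. In both cases $e_T\le\sigma+\gamma+O(\alpha_T/\beta_T)$, which is \eqref{eq:main} for $\hw_T$.

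Apart from the logarithm, the three error terms are of order $T^{-v}$ with $v\in[0,1)$. Averaging them over time changes only the constant. The finitely many initial times contribute $o(1/(T\alpha_T))$. Now \eqref{eq:abel} gives the bound for $\overline R_T$, and Lemma \ref{lem:cert} gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:counter}}
The MDP has two regimes, selected by the agent's preference between cells $1$ and $2$. In the calm regime, small losses push the weight of a good cell $3$ below that of cell $1$. In the costly regime, the agent is offered these two cells and keeps choosing the wrong one. At each change of regime, the adjustment of $\hw_t$ reinforces the change, which keeps the regimes apart in time.

Write $c=c_\alpha$ and set
\[
h=\frac14,\qquad \bar g=\frac{c}{400(1+c)},\qquad g=(1-\epsilon)\bar g,\qquad\text{so that}\quad \bar g\Bigl(1+\frac1c\Bigr)=\frac h{100}.
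\]
Fix an integer $\ell$ such that $\nu=2h/\ell\le\min\{g,(1-\epsilon)\Delta_0\}/4$. We will choose a large block length $n$, then a large even number $M$ of actions, and finally $t_0$. Put $k=\lceil\sqrt n\rceil$.

\paragraph{(1) The MDP.}
We prescribe $q$ and derive the rewards from it. Give the three cells the nominal values $\bar q=(0,-h,\bar g)$. There are two kinds of state.
\begin{itemize}
\item At a state of type $(i,\lambda)$, all actions lie in cell $i$. Their $q$-values are $\bar q(i)-\lambda\pm\lambda/(1-\epsilon)$, with each sign used by half of the actions. Thus $\cM q=\bar q(i)$, whereas the algorithm's action is uniform and has mean $q$-value $\bar q(i)-\lambda$.
\item At a state of type $[i]$, where $i\in\{2,3\}$, one action lies in cell $i$ and the others lie in cell $1$. All have their nominal values. Thus $\cM q=O(1/M)$ for type $[2]$, and $\cM q=g+O(1/M)$ for type $[3]$.
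\end{itemize}
The process repeats blocks with positions $0,\dots,n-1$. Position $0$ is a single state, of type $(1,0)$. Positions $1,\dots,k$ have type $[2]$ for as long as no action in cell $2$ has been taken.
\begin{itemize}
\item If no such action is taken, the block is \emph{calm}. It continues with $\ell$ states of type $(2,0)$, one of type $(1,\nu)$, $\ell$ of type $(3,2\nu)$, and states of type $(1,\nu)$ until its end.
\item If such an action is taken, the block is \emph{costly}. It continues with states of type $(1,0)$ through position $k+1$, one of type $(3,0)$, one of type $(1,0)$, and states of type $[3]$ until its end.
\end{itemize}
A state records the position and whether the block has become costly. The MDP is finite, deterministic and communicating. With $s'$ the successor of $(s,a)$, let the reward be
\[
r(s,a)=\tfrac12+q(s,a)-\cM q(s').
\]
All $q$-values lie in $[-h,2\bar g]$, so $\spn(q)\le1/2$ and $r\in[0,1]$. Equation \eqref{eq:opt} holds with $\omega^*=1/2$, and $\Delta=4\nu/(1-\epsilon)\le\Delta_0$.

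\paragraph{(2) The mean dynamics.}
Freeze $(\omega,\theta)$ with $\theta(1)>\theta(3)$. In this proof, write $e=1/2-\omega$ and $u=\theta-\bar q$. A transition from a pair $x$ in cell $i$ to a pair $(s',a')$ in cell $j$ has TD error
\[
e+u(j)-u(i)-\{\bar q(i)-q(x)\}-\{\cM q(s')-\bar q(j)\}.
\]
Up to $O(1/M)$, the expected sums of TD errors over a block are as follows.
\[
\begin{array}{l|lll}
 &\text{steps in cell }2&\text{steps in cell }3&\text{all steps}\\ \hline
\text{calm}&\ell e+u(1)-u(2)&\ell(e-2\nu)+u(1)-u(3)&ne-(n-k-1)\nu\\
\text{costly}&e+u(1)-u(2)&e+u(1)-u(3)&ne-h-(n-k-4)g
\end{array}
\]
By telescoping, the last column is also the expected sum of $R_t-\omega$.

Let $y=\theta(1)-\theta(2)$. Again up to $O(1/M)$, a block is calm if $y>0$ (regime $0$), and is costly with probability $1-\epsilon^k$ if $y<0$ (regime $1$). Define
\[
U=2\theta(1)-\theta(2)-\theta(3)+\frac{2e}c,\qquad V=\theta(2)-\theta(3),\qquad Y=\frac{U-V}2=y+\frac ec .
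\]
The vector $z=(e,Y,U)$ determines $\omega$, and determines $\theta$ up to an irrelevant constant. Let one block advance time by $\tb_t$. In the mean dynamics $\sum_i\theta(i)+e/c$ is constant, so $\dot U=-3\{\dot\theta(2)+\dot\theta(3)\}$. In regime $j$ we obtain an affine vector field $f_j$, given by $\dot e=-cn(e-e^{(j)})$ and
\begin{align*}
j=0:&\quad \dot U=-3\{U-h+\bar g-2e/c+2\ell(e-\nu)\}, && \dot V=3h-\bar g-V,\\
j=1:&\quad \dot U=-3\{U-h+\bar g-2e/c+2e\}+o(1), && \dot V=-h-\bar g-V+o(1).
\end{align*}
Here $e^{(0)}=\nu(n-k-1)/n$ and $e^{(1)}=g+o(1)$. The terms $o(1)$ vanish as $n\to\infty$, uniformly on bounded sets. On all of $\mathbb R^3$, let $F(z)$ be $\{f_0(z)\}$ if $y>0$, $\{f_1(z)\}$ if $y<0$, and the segment joining the two if $y=0$.

\paragraph{(3) A trapping cycle.}
Consider the region $|U-h|\le h/9$, $|Y|\le h/50$, $0\le e\le2g$. There $|V-h|\le0.152h$, and $\theta(1)-\theta(3)=Y-e/c+V>h/2$. For large $n$, at points of this region with $e=e^{(j)}$, the field $f_j$ satisfies
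\begin{equation}\label{eq:speeds}
|\dot U+3(U-h)|\le\frac h{10},\qquad
|\dot V-(-1)^j2h|\le0.17h,\qquad
\frac h2\le(-1)^{j+1}\dot Y\le\frac{3h}2 .
\end{equation}
The last bound follows from the first two, since $|\dot U|\le0.44h$. For other values of $e$, the derivatives $\dot U$ and $\dot Y$ change by $O(|e-e^{(j)}|)$, with a constant independent of $n$. This difference decays at rate $cn$, so its integral over one stay in a regime is $O(1/n)$. We also have
\begin{equation}\label{eq:y}
\dot y=\dot Y+n(e-e^{(j)})\qquad\text{under }f_j .
\end{equation}

Start a solution of $\dot z\in F(z)$ in the box
\[
\mathcal K=\{0\le e\le g/3,\quad 0.4g\le cY\le0.6g,\quad |U-h|\le h/10\},
\]
on which $y>0$. For large $n$ it passes through three phases.

In the first phase $Y$ falls until $cY=e$. The duration is bounded below independently of $n$, so at the end $n(e-e^{(0)})=o(1)$ and $cY=\nu+o(1)$. By \eqref{eq:speeds} and \eqref{eq:y}, both fields have $\dot y<0$ there. Every solution therefore crosses into regime $1$.

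In the second phase, \eqref{eq:y} keeps $\dot y$ negative until $e^{(1)}-e=O(1/n)$. This takes time $o(1)$, after which $cy=\nu-g+o(1)<0$. Then $Y$ rises until $cY=e=g+o(1)$. At that point $n(e-e^{(1)})=o(1)$, both fields have $\dot y>0$, and the solution crosses back.

In the third phase, $cy$ rises in the same way to $g-\nu+o(1)$ in time $o(1)$. Then $Y$ falls. We stop when $cY=g/2$.

At time $\tau$ of this cycle, \eqref{eq:speeds} gives
\[
|U-h|\le\frac h{30}+\frac h{15}\exp(-3\tau)+O(1/n).
\]
Also $0\le cY\le g+o(1)$ and $g/c\le h/100$. So the solution remains in the region assumed above, and it ends in the interior of $\mathcal K$. It spends time at least $2(g-\nu)/(3ch)-o(1)$ in regime $1$, and at most $2(1.1g-\nu)/(ch)+o(1)$ in regime $0$. As $\nu\le g/4$, regime $1$ takes more than a fraction $0.22$ of the cycle.

Fix $n$ large. We have found $\zeta>0$ and $0<\tau_-<\tau_+$ such that every solution starting in $\mathcal K$ has a return time $\tau\in[\tau_-,\tau_+]$ with three properties:
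\begin{itemize}
\item the ball of radius $\zeta$ about $z(\tau)$ lies in $\mathcal K$;
\item $\theta(1)-\theta(3)>h/2$ on $[0,\tau]$;
\item the average of $e$ over $[0,\tau]$ is at least $g/5$.
\end{itemize}

\paragraph{(4) The iterates follow the cycle.}
Start at position $0$ with $e=g/4$, $cY=g/2$, $U=h$ and $\theta(1)=0$. These values give $\hth_0\in[-1/2,1/2]^3$. Let $z_j$ be the value of $z$ at time $jn$. Let $\mathcal N$ be a compact neighborhood of all the cycles of step (3) on which $\theta(1)-\theta(3)\ge h/4$. If $z_j\in\mathcal N$, the iterates move by $O(\beta_{jn})$ during block $j$. Since $\ta_t=c\tb_t\{1+O(\beta_t)\}$, step (2) gives
\begin{equation}\label{eq:sa}
z_{j+1}=z_j+\tb_{jn}\Bigl\{v_j+\chi_j+O\Bigl(\frac1M+\beta_{jn}+\frac1{t_0}\Bigr)\Bigr\}.
\end{equation}
Here $\chi_j$ is a bounded martingale difference, set to zero if $z_j\notin\mathcal N$, and $v_j\in F(z')$ for some $z'$ within $O(\beta_{jn})$ of $z_j$. This covers blocks in which $y$ may change sign, because the probability of a costly block always lies in $[0,1-\epsilon^k]$, up to $O(1/M)$. The constants do not depend on $M$ or $t_0$.

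We use the standard stability of differential inclusions \cite{Fil,BHS}, in the following form. For each $\zeta'>0$ there is $\zeta''>0$ with this property. Suppose that a continuous path on $[0,\tau_++1]$ starts in $\mathcal K$ and satisfies
\[
\Bigl\|z(\tau)-z(0)-\int_0^\tau v(\tau')\,d\tau'\Bigr\|\le\zeta''\quad\text{for all }\tau,
\]
where $v(\tau')\in F(z')$ for some $z'$ within $\zeta''$ of $z(\tau')$. Then the path stays within $\zeta'$ of a solution starting in $\mathcal K$. Indeed, a sequence of counterexamples with $\zeta''\to0$ would have a uniformly convergent subsequence, by Gr\"onwall's inequality and the Arzel\`a--Ascoli theorem. Its limit is a solution, because $F$ is upper semicontinuous with compact convex values.

Choose $\zeta'$ small relative to $\zeta$, $g$ and the width of $\mathcal N$. Then choose $M$ so that the term $O(1/M)$ in \eqref{eq:sa} accumulates to at most $\zeta''/4$ over time $\tau_++1$. The other deterministic errors are as small once $t_0$ is large. By the maximal Azuma inequality, the probability that a partial sum of $\tb_{in}\chi_i$ exceeds $\zeta''/4$ in some window of that length is at most $\sum_j6\exp(-c'/\beta_{jn})$, for a constant $c'>0$. This tends to zero as $t_0\to\infty$.

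On the complementary event, apply the stability property to the linear interpolation of \eqref{eq:sa}, started from any $z_j\in\mathcal K$. If the iterates leave $\mathcal N$, continue the path by an exact solution. Closeness to a cycle shows that they do not leave before its return time, and that they are then back in $\mathcal K$. By induction the iterates complete infinitely many consecutive cycles. On each, the step-size-weighted average of $1/2-\hw_t$ is at least $g/6$.

A cycle starting at a large time $t$ lasts $O(t^{s_\beta})=o(t)$ steps, so the step-sizes within it are asymptotically equal. Hence $\limsup_TT^{-1}\sum_{t<T}\hw_t\le1/2-g/6$. By \eqref{eq:abel}, the same bound holds for $\overline R_T$. Substituting the value of $g$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:proj} and Corollary \ref{cor:any}}
Write $b=\beta/(1+\beta)$ and apply Lemma \ref{lem:floor} on $[0,T]$. We may assume $\sigma\le1$, since the claim is trivial otherwise. Then $D\ge H+2\sigma$. Define
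\[
G_t=\sum_i\hth_t(i)-b\,\hth_t(I_t),\qquad E_t=G_t-(d-b)(m_t-\sigma).
\]
Every weight lies in $[m_t-\sigma,\ m_t+H+\sigma+D]$, so $0\le E_t\le2dD$.

Before projection, the increment of $G_t$ is exactly $b(R_t-\hw_t)$ if $I_{t+1}\ne I_t$, and $(1-b)b(R_t-\hw_t)$ if $I_{t+1}=I_t$. Projection can only decrease $G_{t+1}$. If $e_t\ge\sigma$, then $m_{t+1}\ge m_t$, and so $E_{t+1}-E_t\le b(R_t-\hw_t)+b^2$. As $e_{t+1}=e_t-\ta_t(R_t-\hw_t)$ and $\ta_{t+1}\le\ta_t$, we get
\begin{equation}\label{eq:pot}
e_{t+1}+\frac{\ta_{t+1}}bE_{t+1}\le e_t+\frac{\ta_t}bE_t+b\,\ta_t\qquad\text{whenever }e_t\ge\sigma .
\end{equation}

Fix $1\le t\le T$, and let $t_1\le t$ be the smallest time such that $e_j\ge\sigma$ for all $j\in[t_1,t)$. Since $e_0\le0$, we have $t_1\ge1$ and $e_{t_1}\le\sigma+1/K$. Summing \eqref{eq:pot}, with $\ta_j=1/(j+K+1)$, gives
\[
e_t\le\sigma+\frac1K+\frac{2dD}{bK}+b\log(1+T)\le2\sigma+\frac{3dD}{bK},
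\]
because $b\log(1+T)\le\sigma^2\le\sigma$. Finally, $\hw_t=(K+t\overline R_t)/(K+t)$, so $\overline R_t\ge\hw_t-K/t$. This proves the theorem.

For the corollary, apply the theorem on the epoch of length $N$ with failure probability $\eta/(2N)$. If $N^{1/5}\ge H+2$, the sum of $\omega^\circ-R_t$ over any initial part of the epoch is at most
\[
\Bigl\{7\sqrt d+2(1+H)\sqrt{\log(4dN^2/\eta)}\Bigr\}N^{4/5}.
\]
Otherwise that sum is at most $N\le(H+2)N^{4/5}$. The epochs begun before time $T$ have $N\le T$, and summing the geometric series gives the result. \qed

\section{Supporting lemmas}
The first lemma separates the noise by the filtering device of Tsitsiklis \cite{Tsi}. The noise is measured against the certificate, so no continuity of the policy is needed.

\begin{lemma}\label{lem:floor}
Fix a certificate, $\eta\in(0,1)$ and times $T_0<T$, and suppose that $\tb_t\le b$ on $[T_0,T)$. Let $\sigma=(1+H)\sqrt{b\log(2dT/\eta)}$. There is an adapted process $W_t\in\mathbb R^d$ such that, with probability at least $1-\eta$, the following hold on this interval.
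\begin{enumerate}
\item $\|W_t\|_\infty\le\sigma$.
\item Before any projection, step $t$ changes only coordinate $I_t$ of $u_t$, and
\[
u_{t+1}(I_t)\ge(1-\tb_t)u_t(I_t)+\tb_t(m_t+e_t-\sigma).
\]
\item If $D\ge H+2\sigma$, projection does not change the floor $m_{t+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X^\circ_{t+1}=X_{t+1}$ if the algorithm explores at that step. Otherwise let $X^\circ_{t+1}$ be a fixed pair that maximizes $Q_{\theta^\circ}$ at the state $S_{t+1}$. Put $I^\circ_{t+1}=\kappa(X^\circ_{t+1})$. In both cases $\hth_t(I_{t+1})\ge\hth_t(I^\circ_{t+1})$. Given $\mathcal F_t$, the variable
\[
\xi_t=R_t+\theta^\circ(I^\circ_{t+1})-\cT Q_{\theta^\circ}(X_t)
\]
has mean zero and lies in an interval of length $1+H$. Set $W_{T_0}=0$ and $W_{t+1}(I_t)=(1-\tb_t)W_t(I_t)+\tb_t\xi_t$, leaving the other coordinates unchanged.

For $\lambda\in\mathbb R$ let $\psi=\lambda^2b(1+H)^2/8$. On $\{I_t=i\}$, Hoeffding's lemma and convexity give
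\[
\mathbb E\bigl[\exp\{\lambda W_{t+1}(i)\}\mid\mathcal F_t\bigr]
\le\exp\{(1-\tb_t)\lambda W_t(i)+\tb_t\psi\}
\le\exp\{\lambda W_t(i)\}+\exp\psi .
\]
Hence $\mathbb E\exp\{\lambda W_t(i)\}\le(1+T)\exp\psi$. The Chernoff bound yields $\mathbb P\{|W_t(i)|>\sigma\}\le2(1+T)\{\eta/(2dT)\}^2$, and a union bound over $i$ and $t$ proves the first statement.

For the second, $u_{t+1}(I_t)=(1-\tb_t)u_t(I_t)+\tb_tZ_t$, where
\begin{align*}
Z_t&=R_t-\hw_t+\hth_t(I_{t+1})-\theta^\circ(I_t)-\xi_t\\
&=\{\cT Q_{\theta^\circ}(X_t)-Q_{\theta^\circ}(X_t)-\hw_t\}+\{\hth_t(I_{t+1})-\theta^\circ(I^\circ_{t+1})\}\\
&\ge e_t+u_t(I^\circ_{t+1})+W_t(I^\circ_{t+1})\ \ge\ e_t+m_t-\sigma .
\end{align*}

For the third, let $j$ index a smallest weight, which projection leaves unchanged. Any coordinate $i$ that is lowered ends with $u_{t+1}(i)\ge u_{t+1}(j)+D-H-2\sigma\ge u_{t+1}(j)$.
\end{proof}

\begin{lemma}\label{lem:tours}
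Under Assumption \ref{ass} there is $\rho\in(0,1)$, depending only on the MDP and $\epsilon$, with the following property. Almost surely, for all large $t$ and all $n\ge\log^2t$, the interval $[t,t+n)$ contains at least $\rho n$ disjoint tours.
\end{lemma}
\begin{proof}
From every pair, some path of positive probability visits all pairs, and every action has conditional probability at least $\epsilon/|\mathcal A|$. So there are $L$ and $p_0>0$ such that $[t,t+L)$ is a tour with conditional probability at least $2p_0$ given $\mathcal F_t$. Split $[t,t+n)$ into $N=\lfloor n/L\rfloor$ such intervals. By Azuma's inequality, fewer than $p_0N$ of them are tours with probability at most $\exp(-2p_0^2N)$. This is summable over $t$ and $n\ge\log^2t$. Take $\rho=p_0/(2L)$.
\end{proof}

The last lemma bounds the differences between the weights without projection.

\begin{lemma}\label{lem:span}
Under the conditions of Theorem \ref{thm:main}, almost surely $\spn(\hth_t)\le C_2$ for all large $t$, where $C_2$ depends only on $d$ and $\rho$.
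\end{lemma}
\begin{proof}
Fix a large $t$ and let $n=\lceil\log^2t\rceil$ and $h=\spn(\hth_t)$. Let $v$ be $\hth_t$ minus the mean of its coordinates, and put $\mathcal E_t=\|v\|_2^2$. Then $\|v\|_\infty\le h$ and $h^2/2\le\mathcal E_t\le dh^2$.

Since $|\delta_j|\le1+\spn(\hth_j)$, step $j$ multiplies $1+\spn(\hth_j)$ by at most $1+\tb_j$. Thus $1+\spn(\hth_j)\le2(1+h)$ and $\|\hth_j-\hth_t\|_1\le2n\tb_t(1+h)$ for $j\in[t,t+n]$. Also $\tb_j=\tb_t\{1+O(n/t)\}$, and $n^2(\tb_t+1/t)\to0$. Expanding the right side of $\mathcal E_{t+n}\le\|v+\hth_{t+n}-\hth_t\|_2^2$ therefore gives
\[
\mathcal E_{t+n}\le\mathcal E_t+2\tb_t\sum_{j=t}^{t+n-1}v(I_j)\{R_j-\hw_j+v(I_{j+1})-v(I_j)\}+o(\tb_t)(1+h)^2,
\]
where the $o(\tb_t)$ is deterministic. Moreover,
\[
2\sum_jv(I_j)\{v(I_{j+1})-v(I_j)\}=v(I_{t+n})^2-v(I_t)^2-\sum_j\{v(I_{j+1})-v(I_j)\}^2 .
\]
Each tour contains a path between a largest and a smallest coordinate of $v$. After its loops are erased, this path has fewer than $d$ transitions. By the Cauchy--Schwarz inequality it contributes at least $h^2/d$ to the last sum. Lemma \ref{lem:tours} now gives
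\[
\mathcal E_{t+n}\le\mathcal E_t+\tb_t\bigl\{2nh+h^2-\rho nh^2/d+o(1)(1+h)^2\bigr\}.
\]

Let $h_0=4d/\rho$. If $h\ge h_0$ and $t$ is large, it follows that $\mathcal E_{t+n}\le\{1-\rho n\tb_t/(4d^2)\}\mathcal E_t$. If $h<h_0$, then $\mathcal E_{t+n}\le4d(1+h_0)^2$. Apply this to consecutive windows. Since $\sum_t\tb_t=\infty$, some window starts with $h<h_0$, and every later window starts with $\mathcal E_t\le4d(1+h_0)^2$. Within a window, $1+\spn(\hth_j)$ at most doubles.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABB} J. Abounadi, D. Bertsekas and V. Borkar. Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 40, 2001.
\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44, 2005.
\bibitem{DVZ} S. Dong, B. Van Roy and Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. \emph{JMLR}, 23, 2022. arXiv:2102.05261.
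\bibitem{Fil} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{FPLO} R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
\bibitem{GLD} R. Givan, S. Leach and T. Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 122, 2000.
\bibitem{GT} A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.
\bibitem{G96} G. Gordon. Chattering in SARSA($\lambda$). Technical report, Carnegie Mellon University, 1996.
\bibitem{G00} G. Gordon. Reinforcement learning with function approximation converges to a region. \emph{NeurIPS}, 2000.
\bibitem{JABJ} C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem{KCL} H. Kim, D. D. Cho and E. Laber. Implicit updates for average-reward temporal difference learning. arXiv:2510.06149, 2025.
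\bibitem{KL} H. Kim and E. Laber. Implicit Q-learning and SARSA: liberating policy control from step-size calibration. arXiv:2601.18907, 2026.
\bibitem{KTL} H. Kim, P. Toulis and E. Laber. Stabilizing temporal difference learning via implicit stochastic recursion. arXiv:2505.01361, 2025.
\bibitem{MMR} F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{Put} M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{RN} G. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, University of Cambridge, 1994.
\bibitem{Russo} D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.
\bibitem{SCMBB} R. Singh, S. Chandak, E. Moulines, V. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.
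\bibitem{SJLS} S. Singh, T. Jaakkola, M. Littman and C. Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 38, 2000.
\bibitem{TTMA} A. Tamar, P. Toulis, S. Mannor and E. Airoldi. Implicit temporal differences. arXiv:1412.6734, 2014.
\bibitem{Tsi} J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16, 1994.
\bibitem{TVR96} J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem{TVR99} J. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. \emph{Automatica}, 35, 1999.
\bibitem{VR} B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. \emph{Math. Oper. Res.}, 31, 2006.
\bibitem{WNS} Y. Wan, A. Naik and R. Sutton. Learning and planning in average-reward Markov decision processes. \emph{ICML}, 2021.
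\bibitem{ZTL} S. Zhang, R. Tachet des Combes and R. Laroche. On the convergence of SARSA with linear function approximation. \emph{ICML}, 2023.
\bibitem{ZXL} S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. \emph{NeurIPS}, 2019.
\end{thebibliography}
\end{document}
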